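# A Short Proof of the Error Bound for the Data-Driven Koopman–Luenberger Observer

Claude

*Autonomous unpublished manuscript*

**Abstract**—Tang (2026) synthesized a finite-order Koopman–Luenberger observer from an empirical operator Lyapunov inequality, and bounded its mean-square error with high probability under two dissipativity conditions. In this paper, the bound is derived from two elementary estimates, without these conditions and without probability. The system is assumed to evolve in a bounded region, with a strongly continuous Koopman semigroup on the linear–radial kernel space. For any sample on which the inequality is solved, the observer driven by the output of a Yosida-regularized trajectory, started from a lifted state, tracks that trajectory with a square-integrable error. If the semigroup is exponentially stable, the same holds for the true output and the true state. The constants are explicit and depend on the sample, the computed solution, the regularization, and the initial data. It is also shown that, with high probability over large samples from a distribution of full support, the original hypotheses can hold only for the zero vector field.

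**Index Terms**—Koopman operator, observer synthesis, Lyapunov inequality, Yosida approximation, reproducing kernel Hilbert space.

## I. Introduction

Lifting a nonlinear system into a reproducing kernel Hilbert space (RKHS) makes its dynamics linear, so that a Luenberger observer can be sought for the lifted system. Tang [1] made this idea computable by regularizing the generator, imposing a Lyapunov inequality on the span of the data, and running the observer in that span. The main guarantee [1, Theorem 6] bounds the time-averaged squared observation error. Its proof, the only one known to us, treats three errors separately.

1. *Learning error.* A concentration inequality [2] transfers the Lyapunov inequality from the sample to the whole space. The remainder is controlled by a dissipativity condition on the sampling operator.
2. *Order reduction.* The implemented observer is compared with an auxiliary infinite-order observer, under a second dissipativity condition.
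3. *Regularization error.* A convergence estimate adapted from [3] compares the regularized and the true trajectories.

This paper compares the implemented observer directly with the *projection of the regularized trajectory onto the span of the data*. Their difference stays in that span, where the empirical Lyapunov inequality holds exactly, so no transfer is needed. The difference is forced only by the projection residual, and this residual decays because the regularized semigroup is a *damped average* of the true one.

*a) Related work:* Koopman-based linear observers go back to Surana and Banaszuk [4], and their dual formulation on an RKHS is due to Mohet et al. [5]. The observer, the inequality, and the bound studied here all belong to [1]. The finite-time Yosida approximation comes from Meng et al. [3], and was later used for controller synthesis [6] and generator learning [7].

Our tools are classical. Lemma 1 adapts the exponential series in the proof of the Hille–Yosida theorem [8, Section 1.3]. Lemma 2 is the usual Lyapunov estimate for output stability [9], combined with variation of constants. Splitting an error by a projection is standard in Galerkin analysis [10], and projection residuals govern the errors of kernel approximations [11]–[13]. What is added here is their application to this observer.

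*b) Contributions of this work:* In the setting of Section II, the following are established.

1. Both assertions of [1, Theorem 6] are proved deterministically, for every sample size, without the dissipativity or linear independence hypotheses (Section III). As in the proof in [1], the first assertion concerns the regularized output, and the second requires exponential stability. The initial condition may be any lifted state or, more generally, any point with a bounded orbit.
2. For large samples from a distribution of full support, the omitted hypotheses are shown to force the vector field to vanish, with high probability (Section IV). This also settles the original statement for arbitrary initial conditions in the RKHS and for either output. Section III does not depend on this result.

*c) Notation:* Euclidean norms are written $|\cdot|$, and Hilbert space and operator norms $\|\cdot\|$. For signals on $\mathbb R_+=[0,\infty)$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the $L^1$ and $L^2$ norms. The coordinate functions on $\mathbb R^d$ are $e_1,\dots,e_d$, and $(z_1\times z_2)z=\langle z_2,z\rangle z_1$.

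## II. Preliminaries on the Lifted System and Its Observer

### A. Representation on the RKHS

Consider $\dot x=f(x)$, $y=h(x)$, with $f$ continuous and $f(0)=0$. Its flow $\phi^t$ is assumed to map a bounded Lipschitz region $\mathbb X\subset\mathbb R^d$ into itself for $t\ge0$. Let $Z$ be the RKHS of the linear–radial kernel $\mathring\kappa(x,x')=(x\cdot x')\rho(|x-x'|)$, where $\rho$ is a Sobolev kernel of order $s>d/2$. Its members are the continuous functions $\sum_j e_jg_j$ with $g_j\in H^s(\mathbb X)$. The lifted state $\mathring\kappa_x=\mathring\kappa(x,\cdot)$ satisfies $\langle g,\mathring\kappa_x\rangle=g(x)$ and $\|\mathring\kappa_x\|=\rho(0)^{1/2}|x|$.

As in [1], the components of $h$ belong to $Z$, and the Koopman semigroup $g\mapsto g\circ\phi^t$ is strongly continuous on $Z$. These standing assumptions are needed to state the problem. The adjoint semigroup $\{T^t\}$ and two bounded operators $C:Z\to\mathbb R^m$ and $E:Z\to\mathbb R^d$ then satisfy
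$$T^t\mathring\kappa_x=\mathring\kappa_{\phi^t(x)},\qquad C\mathring\kappa_x=h(x),\qquad E\mathring\kappa_x=x.$$

**Definition 1.** For $\lambda,\tau>0$, the *finite-time Yosida approximation* is the bounded operator
$$A_{\lambda,\tau}=\lambda^2\int_0^\tau \mathrm e^{-\lambda t}T^t\,\mathrm dt-\lambda I. \tag{1}$$
The *true* and *regularized* trajectories from $z_0\in Z$ are $z(t)=T^tz_0$ and $z_{\lambda,\tau}(t)=\mathrm e^{tA_{\lambda,\tau}}z_0$, and $x(t)=Ez(t)$. The nonlinear system corresponds to $z_0=\mathring\kappa_{x(0)}$.

### B. Empirical Lyapunov Inequality and Finite-Order Observer

Given sample points $x_1,\dots,x_n\in\mathbb X$ and a probability measure $\nu$ on $\mathbb X$, put
$$\hat S=\frac1n\sum_{i=1}^n\mathring\kappa_{x_i}\times\mathring\kappa_{x_i},\qquad S=\int_{\mathbb X}\mathring\kappa_x\times\mathring\kappa_x\,\mathrm d\nu(x).$$
Let $V=\operatorname{span}\{\mathring\kappa_{x_i}\}_{i=1}^n$, and let $\hat\Delta$ be the orthogonal projection onto $V$. Since $\hat S$ is self-adjoint with kernel $V^\perp$, its range is $V$.

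The synthesis in [1, Subsection IV-D] returns $\hat P$, $\hat Y$, and the gain $\hat L=\hat P^{-1}\hat Y$, all built from the data, with the inverse taken on $V$. Thus
$$\hat P=\hat\Delta\hat P\hat\Delta\succeq0,\qquad \hat\Delta\hat L=\hat L,\qquad \hat Y=\hat P\hat L. \tag{2}$$
Write $\check A=A_{\lambda,\tau}-\hat LC$. The operator $\hat R_{\lambda,\tau}$ of [1] equals $A_{\lambda,\tau}\hat S$. Hence the *empirical Lyapunov inequality* with parameter $k>0$ reads $\hat S(\hat P\check A+\check A^*\hat P+kE^*E)\hat S\preceq0$, that is,
$$2\langle\hat Pa,\check Aa\rangle\le-k|Ea|^2,\qquad\forall a\in V. \tag{3}$$

**Definition 2.** The *finite-order observer*, whose state $w\in V$ is denoted by $\hat S\hat\zeta$ in [1], is
$$\dot w=\hat\Delta A_{\lambda,\tau}w+\hat L(y-Cw),\qquad\hat x=Ew. \tag{4}$$

### C. The Bound to Be Proved

Theorem 6 of [1] assumes (2), (3), the linear independence of $\{\mathring\kappa_{x_i}\}$, and closed-loop *dissipativity by sampling and by empirical sampling*, namely
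$$\check AS+S\check A^*\preceq0,\qquad\check A\hat S+\hat S\check A^*\preceq0. \tag{5}$$
It asserts that, with probability at least $1-\delta$ over $n>n_{\varepsilon,\delta}$ independent draws from $\nu$,
$$\frac1\theta\int_0^\theta|\hat x-Ez_{\lambda,\tau}|^2\,\mathrm dt\lesssim\frac\varepsilon k\bigl(1+\|A_{\lambda,\tau}\|\bigr)+\frac1\theta,\qquad\forall\theta>0. \tag{6}$$
It further asserts that $Ez_{\lambda,\tau}$ can be replaced by $x$ if $\{T^t\}$ is exponentially stable.

The statement leaves the driving output and the constant implicit. In the proof of [1, Proposition 11], the output is $y=Cz_{\lambda,\tau}$, and the constant involves the initial value of the Lyapunov functional, hence $\hat P$ and the initial data.

## III. Performance of the Finite-Order Observer

### A. Decay of Regularized Trajectories

Any bound along the true orbit is inherited by the regularized one, and truncating the integral in (1) adds damping.

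**Lemma 1.** *Let $Q$ be a bounded operator on $Z$, and suppose that $\|QT^tz_0\|\le M\mathrm e^{-\beta t}$ for all $t\ge0$, where $\beta\ge0$. Then*
$$\|Qz_{\lambda,\tau}(t)\|\le M\mathrm e^{-(\lambda-\gamma)t},\qquad\gamma:=\lambda^2\int_0^\tau\mathrm e^{-(\lambda+\beta)t'}\,\mathrm dt'.$$
*The rate $\lambda-\gamma$ equals $\mu:=\lambda\mathrm e^{-\lambda\tau}$ if $\beta=0$, and is always at least $\alpha:=\lambda\beta/(\lambda+\beta)$.*

*Proof:* Let $J=A_{\lambda,\tau}+\lambda I$. By (1) and the semigroup law,
$$J^jz_0=\lambda^{2j}\int_{[0,\tau]^j}\mathrm e^{-\lambda(t_1+\dots+t_j)}\,T^{t_1+\dots+t_j}z_0\,\mathrm dt_1\cdots\mathrm dt_j,$$
so $\|QJ^jz_0\|\le M\gamma^j$ for all $j\ge0$. Substituting into $z_{\lambda,\tau}(t)=\mathrm e^{-\lambda t}\sum_{j\ge0}t^jJ^jz_0/j!$ gives the bound. Finally, $\gamma=\lambda-\mu$ when $\beta=0$, and $\gamma\le\lambda^2/(\lambda+\beta)$ in general. ∎

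### B. Energy Estimate on the Span of the Data

Let $F$ be the restriction of $\hat\Delta\check A$ to $V$.

**Lemma 2.** *Assume (2) and (3). If $\dot a=Fa+u$ in $V$ with $u$ continuous, then*
$$\sqrt k\,\|Ea\|_2\le\|\hat P^{1/2}a(0)\|+\|\hat P^{1/2}u\|_1.$$

*Proof:* First let $u=0$. Since $\hat Pa\in V$, (3) gives
$$\frac{\mathrm d}{\mathrm dt}\langle a,\hat Pa\rangle=2\langle\hat Pa,\hat\Delta\check Aa\rangle=2\langle\hat Pa,\check Aa\rangle\le-k|Ea|^2.$$
Integrating and using $\hat P\succeq0$ proves this case. In general,
$$Ea(t)=E\mathrm e^{tF}a(0)+\int_0^tE\mathrm e^{(t-t')F}u(t')\,\mathrm dt'. \tag{7}$$
Apply Minkowski's integral inequality in $t$, and then the first case with the initial values $a(0)$ and $u(t')$. ∎

### C. The Error Bound

Define the initial energy and the distance of the true orbit from the span of the data:
$$v_0=\|\hat P^{1/2}(w(0)-z_0)\|^2,\qquad r=\sup_{t\ge0}\|(I-\hat\Delta)T^tz_0\|.$$
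Since $\mathbb X$ is bounded and invariant, $r<\infty$ for every lifted state $z_0=\mathring\kappa_{x(0)}$. The same holds for integrals of lifted states against finite signed measures, which include all of $\operatorname{ran}\hat S+\operatorname{ran}S$.

**Theorem 1.** *Let $\lambda,\tau,k>0$, let the sample be arbitrary, and assume (2) and (3). Let $w(0)\in V$.*

*(i) If $r<\infty$ and $y=Cz_{\lambda,\tau}$, then, with $\mu=\lambda\mathrm e^{-\lambda\tau}$,*
$$\|\hat x-Ez_{\lambda,\tau}\|_2\le c_1:=\sqrt{\frac{v_0}k}+r\left(\frac{\|\hat P^{1/2}\check A\|}{\mu\sqrt k}+\frac{\|E\|}{\sqrt{2\mu}}\right).$$

*(ii) If $\|T^t\|\le M\mathrm e^{-\beta t}$ for all $t\ge0$ with $\beta>0$, then $r<\infty$ for every $z_0\in Z$. For either $y=Cz$ or $y=Cz_{\lambda,\tau}$, with $\alpha=\lambda\beta/(\lambda+\beta)$,*
$$\|\hat x-x\|_2\le c_2:=c_1+2M\|z_0\|\left(\frac{\|\hat P^{1/2}\hat LC\|}{\alpha\sqrt k}+\frac{\|E\|}{\sqrt{2\alpha}}\right).$$

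*The time-averaged squared errors on $[0,\theta]$ are therefore at most $c_1^2/\theta$ and $c_2^2/\theta$. Hence both assertions of Subsection II-C hold, for every $n$ and even with $\varepsilon=0$.*

*Proof:* Put
$$a=w-\hat\Delta z_{\lambda,\tau}\in V,\qquad b=(I-\hat\Delta)z_{\lambda,\tau},$$
so that $w-z_{\lambda,\tau}=a-b$. Subtract $\hat\Delta\dot z_{\lambda,\tau}=\hat\Delta A_{\lambda,\tau}z_{\lambda,\tau}$ from (4) and use $\hat\Delta\hat L=\hat L$. This gives
$$\dot a=Fa-\hat\Delta\check Ab+\hat L(y-Cz_{\lambda,\tau}).$$
Since $\hat P^{1/2}\hat\Delta=\hat P^{1/2}$, Lemma 2 yields
$$\sqrt k\,\|Ea\|_2\le\sqrt{v_0}+\|\hat P^{1/2}\check A\|\,\|b\|_1+\|\hat P^{1/2}\hat L(y-Cz_{\lambda,\tau})\|_1. \tag{8}$$
Lemma 1 with $Q=I-\hat\Delta$ and $\beta=0$ gives $\|b(t)\|\le r\mathrm e^{-\mu t}$. Thus $\|b\|_1\le r/\mu$ and $\|b\|_2\le r/\sqrt{2\mu}$.

(i) The last term of (8) vanishes, and $\hat x-Ez_{\lambda,\tau}=Ea-Eb$. The triangle inequality gives $c_1$.

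(ii) Clearly $r\le M\|z_0\|$. Let $b'=z-z_{\lambda,\tau}$. Lemma 1 with $Q=I$, together with $\alpha\le\beta$, gives $\|b'(t)\|\le2M\|z_0\|\mathrm e^{-\alpha t}$. For either output, the last term of (8) is at most $\|\hat P^{1/2}\hat LC\|\,\|b'\|_1$. Since $\hat x-x=Ea-Eb-Eb'$, the triangle inequality gives $c_2$. ∎

**Remark 1 (A two-term bound free of $\mu$).** The rate $\mu$ can be very small, but it disappears if a non-decaying term is allowed, as in (6). The entries of $E\mathrm e^{tF}$ are exponential polynomials, and they are square-integrable by Lemma 2. They therefore decay exponentially, so $\Gamma=\int_0^\infty\|E\mathrm e^{tF}\hat\Delta\check A\|\,\mathrm dt$ is finite. In case (i), (7) and $\|b(t)\|\le r$ give
$$|\hat x(t)-Ez_{\lambda,\tau}(t)|\le|E\mathrm e^{tF}a(0)|+(\Gamma+\|E\|)r.$$
By Lemma 2 again,
$$\frac1\theta\int_0^\theta|\hat x-Ez_{\lambda,\tau}|^2\,\mathrm dt\le2(\Gamma+\|E\|)^2r^2+\frac{2v_0}{k\theta}.$$

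**Remark 2 (Role of the sample size).** Let $z_0$ be a lifted state and let $\nu$ have full support. By uniform continuity of $x\mapsto\mathring\kappa_x$, the region $\mathbb X$ is covered by finitely many, say $N$, nonempty relatively open sets whose lifts have diameter at most $\sqrt\varepsilon$. Each has measure at least some $p>0$. With probability at least $1-N(1-p)^n$, each contains a sample point, and then $r^2\le\varepsilon$ for all lifted initial states at once.

## IV. The Dissipativity Conditions

We now show that dropping (5) matters, because these conditions are almost never met. In this section $\nu$ has full support in $\mathbb X$, as required for the inverse of $S$ used in [1]. From (2) and (3), only $\hat\Delta\hat L=\hat L$ is needed.

**Proposition 1.** *If $\hat\Delta\hat L=\hat L$ and $\check A\hat S+\hat S\check A^*\preceq0$, then every sample point is an equilibrium.*

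*Proof:* The polynomial $g(x)=|x|^2\prod_i|x-x_i|^2$ belongs to $Z$ and is orthogonal to $V$. Hence $\hat Sg=0$ and $\hat L^*g=0$. The quadratic form of the semidefinite operator $\check A\hat S+\hat S\check A^*$ vanishes at $g$, so this operator annihilates $g$. That is, $\hat SA_{\lambda,\tau}^*g=0$, or $A_{\lambda,\tau}^*g\perp V$. For each $i$,
$$0=\langle g,A_{\lambda,\tau}\mathring\kappa_{x_i}\rangle=\lambda^2\int_0^\tau\mathrm e^{-\lambda t}g(\phi^t(x_i))\,\mathrm dt.$$
As $g\ge0$, the orbit of $x_i$ over $[0,\tau]$ lies in the finite zero set of $g$. By continuity it is constant. ∎

**Theorem 2.** *Let $\nu$ have full support and let $\delta\in(0,1)$. There is an $n_\delta$, depending only on $\delta$, $f$, and $\nu$, such that the following holds with probability at least $1-\delta$ over $n>n_\delta$ independent draws.*

*If $\{\mathring\kappa_{x_i}\}$ are linearly independent and a gain with $\hat\Delta\hat L=\hat L$ satisfies (5), then $f\equiv0$ and $\hat LC=0$. In that case, for every $z_0\in Z$ and for either $y=Cz$ or $y=Cz_{\lambda,\tau}$,*
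$$\hat x(t)-Ez_{\lambda,\tau}(t)=\mathrm e^{-\mu t}\bigl(\hat x(0)-Ez_0\bigr).$$

*Proof:* If $\nu$ has an atom, that point is drawn twice with probability tending to $1$, and linear independence fails. If $f\not\equiv0$, then $\nu(f=0)<1$, and by Proposition 1, (5) fails with probability at least $1-\nu(f=0)^n$. It remains to consider $f\equiv0$ with $\nu$ atomless.

Then $T^t=I$ and $A_{\lambda,\tau}=-\mu I$, so the first inequality in (5) reads
$$\Bigl\langle\hat L^*g,\int gh\,\mathrm d\nu\Bigr\rangle\ge-\mu\int g^2\,\mathrm d\nu,\qquad\forall g\in Z. \tag{9}$$
Fix $g,q\in Z$. Choose smooth cutoffs $0\le\chi_j\le1$ that equal $1$ at the sample points and vanish outside their $1/j$-neighborhoods, and put $g_j=g+\chi_j(q-g)\in Z$. Since $g_j-q\perp V$, we have $\hat L^*g_j=\hat L^*q$. Also, $g_j\to g$ boundedly and $\nu$-almost everywhere. Applying (9) to $g_j$ and passing to the limit gives
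$$\langle q,\hat LCSg\rangle\ge-\mu\int g^2\,\mathrm d\nu,\qquad\forall q\in Z.$$
A linear functional of $q$ that is bounded below is zero, so $\hat LCS=0$. The operator $S$ is self-adjoint and, by full support, injective. Its range is thus dense, and $\hat LC=0$. For either output, (4) reduces to $\dot w=-\mu w$, while $z_{\lambda,\tau}(t)=\mathrm e^{-\mu t}z_0$. ∎

**Remark 3.** Theorem 2 covers the readings of [1, Theorem 6] that Theorem 1 does not. Under the original hypotheses, and with the stated probability, the left side of (6) is at most $|\hat x(0)-Ez_0|^2/(2\mu\theta)$. This holds for every $z_0\in Z$ and either output, and involves neither $\hat P$ nor $n$. On the same event the second assertion is vacuous, because $T^t=I$ is not exponentially stable.

## V. Discussions and Conclusions

The error bound of [1] follows from the empirical Lyapunov inequality and the averaging structure of the regularized semigroup. Theorem 1 requires no concentration inequality, auxiliary observer, or convergence rate for the Yosida approximation. It also applies to nonzero vector fields, for which the original hypotheses fail with high probability.

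The limits of the result should be kept in mind. As in [1], feasibility of the inequality is assumed. The constants $c_1$, $c_2$, and $\Gamma$ depend on the computed solution, and we do not claim that they remain bounded as $n$ grows. Finally, Lemma 1 shows that the regularized trajectory from a lifted state itself tends to zero. Tracking it therefore gives no long-time guarantee for the true state on a limit cycle or a chaotic attractor, a case that neither [1] nor this paper settles.

## References

[1] W. Tang, "Koopman observability of nonlinear systems and data-driven Koopman–Luenberger observer," arXiv:2609.36334, 2026.

[2] V. Kostic, P. Novelli, A. Maurer, C. Ciliberto, L. Rosasco, and M. Pontil, "Learning dynamical systems via Koopman operator regression in reproducing kernel Hilbert spaces," in *Adv. Neural Inf. Process. Syst.*, 2022.

[3] Y. Meng, R. Zhou, M. Ornik, and J. Liu, "Resolvent-type data-driven learning of generators for unknown continuous-time dynamical systems," arXiv:2411.00923, 2024.

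[4] A. Surana and A. Banaszuk, "Linear observer synthesis for nonlinear systems using Koopman operator framework," *IFAC-PapersOnLine*, vol. 49, no. 18, 2016.

[5] J. Mohet, A. Mauroy, and J. J. Winkin, "A dual Koopman approach to observer design for nonlinear systems," arXiv:2503.08345, 2025.

[6] W. Tang, "Koopman–Lyapunov and Koopman–Riccati controller synthesis," arXiv:2610.41141, 2026.

[7] W. Tang, "Koopman operator, Koopman spectrum, and their learning on reproducing kernel Banach spaces," arXiv:2612.23590, 2026.

[8] A. Pazy, *Semigroups of Linear Operators and Applications to Partial Differential Equations*. Springer, 1983.

[9] R. Curtain and H. Zwart, *Introduction to Infinite-Dimensional Systems Theory: A State-Space Approach*. Springer, 2020.

[10] V. Thomée, *Galerkin Finite Element Methods for Parabolic Problems*, 2nd ed. Springer, 2006.

[11] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2004.

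[12] J. Guo, S. T. Paruchuri, and A. J. Kurdila, "Approximations of the reproducing kernel Hilbert space (RKHS) embedding method over manifolds," arXiv:2007.06163, 2020.

[13] F. Köhne, F. M. Philipp, M. Schaller, A. Schiela, and K. Worthmann, "$L^\infty$-error bounds for approximations of the Koopman operator by kernel extended dynamic mode decomposition," *SIAM J. Appl. Dyn. Syst.*, vol. 24, no. 1, 2025.
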